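# The Limits of Debiasing in Contextual Stochastic Optimization: A Parity Law for Minimax Regret and Application to the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision rule is learned from data with conditional law $P_{\theta(x)}$, where the parametric family is known and $\theta$ is a $\beta$-Hölder function of $d$ covariates. Orthogonal corrections reduce the effect of errors in $\theta$ on regret. We determine how far any method can take this reduction over a finite-dimensional class of rules.

The answer depends on one integer $j$, the lowest order at which the derivatives of the likelihood are linearly dependent. Consider a smooth objective with quadratic growth that does not share this dependence, and let $\beta<d/(2j)$. If the covariate density is unknown, the minimax regret is $n^{-2j\beta/d+o(1)}$. If it is known, the rate depends on the *parity* of $j$. It is $n^{-2\rho+o(1)}$, with

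$$\rho=\frac{2j\beta}{d+2j\beta}\quad(j\text{ even}),\qquad \rho=\frac{(2j-1)\beta}{d+2(j-1)\beta}\quad(j\text{ odd}).$$

This lower bound holds throughout the range. We attain it when $\beta\le1$ or $j\le3$, assuming also $\beta\ge d/(6j)$ for even $j$, and we show that the last condition cannot be dropped in general. A newsvendor with rounded, censored sales realizes every value of $j$.

## 1 Introduction

Many data-driven decisions are made by fitting a conditional distribution $P_{\theta(x)}$ and optimizing a model-based risk. Lyu (2025) proposes correcting that risk by a multiple of the likelihood score, so that an error of size $a_n$ in $\theta$ matters only at second order. This raises a more basic question: once every possible correction is allowed, how small can the regret be?

Two observations locate the problem. First, if a separate decision is chosen at each covariate value and the risk is smooth and strongly convex, the plug-in rule already has excess risk $O(a_n^2)$. Debiasing can do better when the rule is simpler than $\theta$, because noise then averages out across covariates. Second, if the cost of every decision can be computed from the recorded outcome, its sample average has no bias to remove. We therefore study finite-dimensional classes of rules, and we allow risks that must be inferred through the model, as happens with censored sales, untried prices or risk aversion. We do not use Theorem 6.1 of Lyu (2025), whose proof replaces $\mathbb E|T_{3c}|$ by $|\mathbb ET_{3c}|$ in its equation (147).

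A score correction can be refined with higher derivatives of the likelihood. The refinement stops at the first order $j$ where those derivatives are linearly dependent. This order is finite whenever the outcome takes finitely many values, and also for polynomial log-linear sieves of degree at least two. We study what can be achieved past that point, and make three contributions.

First, with an unknown covariate density, we show that the minimax regret is $n^{-2j\beta/d+o(1)}$ for all $j\ge 2$, all $d$ and all $\beta<d/(2j)$.

Second, with a known covariate density, we construct a correction from pairs of nearby observations and prove the parity law stated in the abstract. At $j=2$ it gives the classical exponent $\rho=4\beta/(d+4\beta)$. At $j=3$ the natural extrapolation $6\beta/(d+6\beta)$ is false: the exponent is $5\beta/(d+4\beta)$, for every $d$ and every $\beta<d/6$. The lower bound for odd $j$ couples logarithmically many spatial scales so that their effects on pairs of observations cancel.

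Third, we compute $j$ for log-linear sieves and for a censored newsvendor. The theorems also give minimax rates for estimating $\mathbb E\,\varphi(X,\theta(X))$ for smooth $\varphi$.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 construct the procedure. Section 6 contains the main theorems, Section 7 the applications, and Section 8 the remaining questions. Proofs are in the appendices.

## 2 Literature Review

**Contextual Stochastic Optimization.** Ban and Rudin (2019) study linear newsvendor rules. Hu et al. (2022) compare the rates of plug-in and integrated methods, and Lam and Wang (2026) characterize when side information improves the leading constant of empirical optimization. Foster and Syrgkanis (2023) show that orthogonality and strong convexity reduce the nuisance contribution to regret to order $a_n^4$. Farrell et al. (2020) develop first-order debiasing for models whose parameters are functions of covariates.

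**Higher-Order Orthogonality.** Mackey et al. (2018) extend the orthogonality of Chernozhukov et al. (2018) to higher orders. Bonhomme et al. (2024) construct such corrections in likelihood models, building on Bhattacharyya (1946) and Waterman and Lindsay (1996). They note that the matrix they invert becomes singular at high orders in binary-choice panels. Our one-observation correction is a version of theirs. Our lower bounds quantify the cost of that singularity for every procedure.

**Minimax Estimation of Functionals.** The exponent $4\beta/(d+4\beta)$ goes back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Robins et al. (2008, 2009) obtain it for causal functionals, and we use their projection-kernel U-statistics. Shen et al. (2020) use close pairs for variance estimation. For rough covariate densities, Liu et al. (2017) and Newey and Robins (2018) study root-$n$ estimation. McClean et al. (2024) attain, for the expected conditional covariance, the slower rate conjectured to be optimal by Robins et al. (2008).

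These rates correspond to $j=2$, and we claim no new exponent in that case. To our knowledge the minimax rates for $j\ge3$, and their dependence on parity, are new. Kennedy (2022, Section 5.2) lists minimax rates for further functionals as an open problem.

We borrow two other devices: Taylor corrections built from independent subsamples (Koltchinskii and Li, 2023), and moment-matching priors (Lepski et al., 1999; Wang et al., 2008).

## 3 Problem Formulation

### 3.1 The Decision Problem

We observe $n$ independent copies of $(X,Y)$. The covariate has density $g$ on $[0,1]^d$, and $Y\mid X=x$ has law $P_{\theta(x)}$. The parameter space $\Theta\subset\mathbb R^q$ is open and convex. A known function $R(z,\theta;x)$ gives the risk of decision $z$.

Rules $z_w$ are indexed by a compact convex set $\mathcal W$ with nonempty interior in a Euclidean space. Put

$$r(w,x,\theta)=R(z_w(x),\theta;x),\qquad \mathcal R(w)=\int r(w,x,\theta(x))g(x)\,dx.$$

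The **regret** is $\mathcal E(w)=\mathcal R(w)-\min_{\mathcal W}\mathcal R$. It differs from the excess risk over the pointwise oracle by an approximation error that does not depend on the data.

Write $\|\cdot\|_\beta$ for the Hölder norm, which controls derivatives through order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. Fix $L>0$ and a compact set $\Theta_0\subset\Theta$. An **instance** is a pair $(\theta,g)$ such that $\theta$ takes values in $\Theta_0$, $\|\theta\|_\beta\le L$, and $1/2\le g\le2$.

**Definition 3.1 (Minimax Regret).** *Let $M_n^{\rm unk}=\inf_{\hat w}\sup_{(\theta,g)}\mathbb E\,\mathcal E(\hat w)$, where $\hat w$ is a function of the sample. Define $M_n^{\rm kn}$ in the same way, allowing $\hat w$ to depend also on $g$.*

Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$ or on the instance.

### 3.2 The Order of the Model

**Definition 3.2 (Regular Model).** *The model is regular if $\theta\mapsto P_\theta$ is injective, the densities $p_\theta$ are positive, and, for each $t\in\Theta$, the map $\theta\mapsto p_\theta/p_t$ is $C^\infty$ from a neighborhood of $t$ into $L^2(P_t)$.*

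Minimal exponential families are regular on the interior of their natural parameter space. Censoring and rounding preserve regularity as long as they preserve identifiability.

**Definition 3.3 (Relations).** *A relation of order $k$ at $t$ is an operator $\mathcal L=\sum_{1\le|\alpha|\le k}c_\alpha\partial_\theta^\alpha$ of order $k$ such that $\mathcal Lp_\theta|_{\theta=t}=0$. The model is **$j$-free** if it has no relation of order below $j$ at any point.*

In a $j$-free model, the functions $\partial^\alpha p_t$ with $|\alpha|<j$ are linearly independent. This includes $p_t$ itself, the only one with nonzero integral.

## 4 Methodology: Orthogonalization with One and Two Observations

Throughout Sections 4 and 5, the model is regular and $j$-free, with $j\ge2$. We estimate

$$\Psi(\varphi)=\int\varphi(x,\theta(x))g(x)\,dx$$

for smooth $\varphi$, and later take $\varphi=r(w,\cdot,\cdot)$. Fix a compact convex set $\Theta_1\subset\Theta$ containing $\Theta_0$ in its interior.

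### 4.1 The One-Observation Correction

**Lemma 4.1 (Estimable Monomials).**

*(i) For $|\alpha|<j$ there are functions $e_\alpha(y;t)$, bounded with all their $t$-derivatives, such that*

$$\mathbb E_\theta e_\alpha(Y;t)=(\theta-t)^\alpha+O(|\theta-t|^j),\qquad \theta,t\in\Theta_1.$$

*(ii) There are a bounded vector statistic $T$ and a smooth $\Theta_1$-valued map $G$, defined on the whole Euclidean space and with bounded derivatives, such that $G(\mathbb E_\theta T)=\theta$ on $\Theta_0$.*

See Section A.1. We call $t$ the **anchor**. The function

$$\psi_1(x,y,t)=\sum_{|\alpha|<j}\frac{\partial_\theta^\alpha\varphi(x,t)}{\alpha!}e_\alpha(y;t)$$

has mean $\varphi(x,\theta)+O(|\theta-t|^j)$ under $P_\theta$.

### 4.2 The Two-Observation Correction

Let $Y\sim P_\theta$ and $Y'\sim P_{\theta'}$ be independent, with anchors $t$ and $t'$. Write

$$v=\theta-t,\qquad v'=\theta'-t',\qquad \Delta=v-v',\qquad \bar v=(v+v')/2.$$

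For nearby covariates, $\Delta$ is much smaller than $\bar v$. We therefore arrange for the bias to contain many factors of $\Delta$.

**Proposition 4.1 (Pair Orthogonality).** *There is a function $\psi_2(x,y,t;x',y',t')$ that is symmetric in its two triples, linear in $\varphi$, and bounded with all derivatives in $(x,t,x',t')$, for which*

$$E=\tfrac12\{\varphi(x,\theta)+\varphi(x',\theta')\}-\mathbb E\,\psi_2(x,Y,t;x',Y',t')$$

*has the following Taylor coefficients at $v=v'=0$:*

*(i) the coefficient of $\Delta^A\bar v^B$ is zero when $2|A|+|B|\le2j-2$;*

*(ii) it is $O(|x-x'|+|t-t'|)$ when $|A|$ is odd.*

See Section A.2.

**Remark 4.1 (Where Parity Enters).** For a scalar parameter,

$$(v-v')^j=v^j+(-1)^jv'^j+\text{terms of degree below }j\text{ in each variable}.$$

A pair of observations can estimate the last group of terms. For even $j$, this recovers the missing power $v^j+v'^j$ with error $\Delta^j$. For odd $j$, the missing powers cancel on average. One must instead use $\Delta^{j-1}\bar v$, which retains a factor of the anchor error. Theorem 6.2 shows that no procedure avoids this loss.

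## 5 Feasible Estimation and the Role of Sample Splitting

The anchors should have very small bias, so we fit them on very few observations and remove the effect of their noise afterwards.

Fix a small $\eta>0$ and a large integer $N$. Partition $[0,1]^d$ into **coarse cells** of side $H$, where $nH^d\asymp n^\eta$. Divide these into **fine cells** of side $h$, where $H^2\le h\le H$.

When $g$ is known, let $K_h$ be the kernel of the $L^2(g)$ projection onto functions that are polynomials of degree at most $\lceil3\beta\rceil$ on each fine cell. It is symmetric and vanishes unless its arguments share a fine cell. Since $g$ is bounded above and below, $|K_h|\lesssim h^{-d}$.

**Algorithm 1 (Debiased Risk Minimization).**

1. Split the sample into halves. In each coarse cell $c$, use the first $(N+1)n_0$ observations of the first half to form $N+1$ groups of size $n_0=\lfloor nH^d/(8(N+1))\rfloor$. If some cell has too few observations, set $\hat\Psi=0$ and go to step 5.

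2. Let $b_c(x)$ list the monomials of degree below $\beta$, in coordinates that rescale $c$ to the unit cube. In each group, regress $T(Y)$ on $b_c(X)$, obtaining coefficients $\tau_0,\dots,\tau_N$. Use zero coefficients if the empirical Gram matrix has an eigenvalue below a sufficiently small fixed constant. Put $t_\tau(x)=G(\tau^\top b_c(x))$.

3. On the second half, of size $n'$, form one of the statistics

$$U_c(\tau)=\frac1{n'}\sum_{X_i\in c}\psi_1(X_i,Y_i,t_\tau(X_i)),\tag{1}$$

$$U_c(\tau)=\frac1{n'(n'-1)}\sum_{\substack{i\ne l\\X_i,X_l\in c}}K_h(X_i,X_l)\,\psi_2\big(X_i,Y_i,t_\tau(X_i);X_l,Y_l,t_\tau(X_l)\big).\tag{2}$$

4. Using each cell's own coefficients, set

$$\hat\Psi(\varphi)=\sum_c\sum_{k=0}^N\frac1{k!}D^kU_c(\tau_0)[\tau_1-\tau_0,\dots,\tau_k-\tau_0].\tag{3}$$

5. Choose $\hat w$ to minimize $\hat{\mathcal R}(w)=\hat\Psi(r(w,\cdot,\cdot))$.

**Proposition 5.1 (Error of the Debiased Risk).** *Let $N$ be sufficiently large, depending on $\eta,\beta,d$. With (1),*

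$$\mathbb E(\hat\Psi-\Psi)^2\lesssim H^{2j\beta}+H^d.$$

*With (2), if $\beta\le1$ or $j\le3$,*

$$\mathbb E(\hat\Psi-\Psi)^2\lesssim \mathsf B^2+H^d+\frac1{n^2h^d},\qquad
\mathsf B=\begin{cases}h^{(j-1)\beta}H^\beta,&j\text{ odd},\\ h^{j\beta}+h^{(j-2)\beta}H^{3\beta},&j\text{ even}.\end{cases}$$

See Section A.3.

## 6 Theoretical Analysis

### 6.1 Assumptions

**Assumption 6.1 (Model).** *The model is regular and $j$-free, with $j\ge2$.*

**Assumption 6.2 (Risk).** *The function $r$ is $C^\infty$ on a neighborhood of $\mathcal W\times[0,1]^d\times\Theta$. There is $c_0>0$ such that every instance has a minimizer $w^*$ with $\mathcal E(w)\ge c_0|w-w^*|^2$ on $\mathcal W$.*

**Assumption 6.3 (The Relation Affects the Decision).** *There is a relation $\mathcal L$ of order $j$ at an interior point $\theta_0$ of $\Theta_0$, with $|\theta_0|<L$. The minimizer $w_0$ for the instance $\theta\equiv\theta_0$, $g\equiv1$ is interior to $\mathcal W$, and*

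$$\mathcal L\nabla_wr(w_0,x_0,\theta_0)\ne0\quad\text{for some }x_0.$$

Only the lower bounds use Assumption 6.3. It excludes risks of the form $\mathbb E_\theta c(z,Y)$ with $Y$ recorded, since these inherit every relation of the likelihood.

### 6.2 Main Theorems

**Theorem 6.1 (Unknown Covariate Density).** *Under Assumptions 6.1–6.3, for every $\beta<d/(2j)$,*

$$M_n^{\rm unk}=n^{-2j\beta/d+o(1)}.$$

*For $\beta\ge d/(2j)$, we have $M_n^{\rm unk}\le n^{-1+o(1)}$.*

**Theorem 6.2 (Parity Law).** *Suppose Assumptions 6.1–6.3 hold and $\beta<d/(2j)$. Put*

$$j_*=2\lfloor j/2\rfloor,\qquad \rho=\frac{(j+j_*)\beta}{d+2j_*\beta}.$$

*(i) We have $M_n^{\rm kn}\gtrsim n^{-2\rho}(\log n)^{-4}$.*

*(ii) Suppose that $\beta\le1$ or $j\le3$. If $j$ is even, suppose also that $\beta\ge d/(6j)$. Then*

$$M_n^{\rm kn}=n^{-2\rho+o(1)}.$$

The threshold $d/(6j)$ marks an actual change of rate.

**Theorem 6.3 (A Second Transition).** *Let $\theta$ be scalar and let $p_\theta$ be a polynomial in $\theta$ of degree $j-1$, where $j\ge6$ is even. Suppose Assumptions 6.1 and 6.2 hold, and that Assumption 6.3 holds with $\partial_\theta^{j+1}$ in place of $\mathcal L$. If $\beta\le1$ and $\beta<d/(6j)$, then*

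$$M_n^{\rm kn}=n^{-2\rho'+o(1)},\qquad \rho'=\frac{(2j-1)\beta}{d+2(j-2)\beta}<\rho.$$

The upper bounds are proved in Section A.4 and the lower bounds in Appendix B.

**Corollary 6.1 (Smooth Functionals).** *Suppose Assumption 6.1 holds and $\beta<d/(2j)$. Let $\varphi$ be smooth, with $\mathcal L\varphi(x_0,\theta_0)\ne0$ for a relation $\mathcal L$ and a point $\theta_0$ as in Assumption 6.3. The minimax root mean squared error for $\Psi(\varphi)$ is $n^{-j\beta/d+o(1)}$ when $g$ is unknown. When $g$ is known, it is $n^{-\rho+o(1)}$ in the range of Theorem 6.2(ii).*

*Proof.* Take $r=w^2/2-w\varphi$ on a sufficiently large interval. The regret is then $(w-\Psi)^2/2$. □

For example, let $X$ be uniform and $Y\mid X\sim\mathrm{Binomial}(2,\theta(X))$. For every $\beta<d/6$, the minimax rate for $\int\theta^3$ is $n^{-5\beta/(d+4\beta)+o(1)}$. The uniform design suffices here because the proof of Theorem 6.2(i) uses only $g\equiv1$.

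## 7 Application: The Newsvendor with Log-Linear Demand

### 7.1 The Order of a Log-Linear Sieve

Consider the family used by Lyu (2025), written in minimal form:

$$p_\theta(y)=\exp\{\theta^\top\mathbf B(y)-A(\theta)\}.$$

The ratio $\partial^\alpha p_\theta/p_\theta$ is a polynomial in $\mathbf B$ with leading term $\mathbf B^\alpha$. Hence the ratios with $|\alpha|\le k$ span all polynomials in $\mathbf B$ of degree at most $k$. It follows that **$j$ is the lowest degree of a polynomial identity among the basis functions**.

The basis $(y,\dots,y^J)$ has $j=2$ for $J\ge2$, while $(y,y^k)$ has $j=k$. When demand is fully recorded, the lower bounds concern objectives that are nonlinear in its law, such as conditional risk measures or the oracle cost $\mathbb E\min_zR(z,\theta(X);X)$.

### 7.2 Rounded and Censored Sales

Let demand be exponential, the log-linear model with the single basis function $y$. Parametrize it by $\Pr(D>z\mid X=x)=\theta(x)^z$, with $0<\theta<1$. Historical sales are recorded in whole cases, up to a capacity of $j-1$ cases:

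$$Y=\min\{\lfloor D\rfloor,j-1\}.$$

An order $z$ costs $c_u(D-z)^++c_o(z-D)^+$. Use rules $z_w(x)=w^\top f(x)$ that are positive on $\mathcal W\times[0,1]^d$. The features $f$ are smooth, linearly independent, and include the constant.

**Corollary 7.1 (Newsvendor Regret).** *Let $\theta_0$ be interior to $\Theta_0$, with $\theta_0<L$, and let $z_0$ solve $\theta_0^{z_0}=c_o/(c_u+c_o)$. Suppose that $z_0$ is not an integer and that the coefficients of the constant rule $z_0$ are interior to $\mathcal W$. Then the conclusions of Theorems 6.1–6.3 hold in their stated ranges of $j$ and $\beta$.*

*Proof.* Since $\Pr(Y\ge k)=\theta^k$ for $k<j$, the outcome probabilities form a basis of the polynomials of degree below $j$. The model is therefore regular and $j$-free, and $\partial_\theta^jp_\theta=0$. Also,

$$\partial_zR=c_o-(c_u+c_o)\theta^z.$$

This is strictly increasing in $z$, with derivative bounded below on compact sets, which gives Assumption 6.2. Finally, no $\theta$-derivative of $\theta^{z_0}$ vanishes. This gives Assumption 6.3 and its variant in Theorem 6.3. □

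The table shows the exponent $a$ in the regret $n^{-a}$ for Lipschitz $\theta$ and twelve covariates. The plug-in, first-order and order-$(j-1)$ columns are the usual guarantees $a_n^2$, $a_n^4$ and $a_n^{2j}$, with $a_n=n^{-\beta/(2\beta+d)}$.

| Capacity | $j$ | Plug-in | First-order | Order $j-1$ | Minimax, $g$ unknown | Minimax, $g$ known |
|---|---|---|---|---|---|---|
| 1 | 2 | 1/7 | 2/7 | 2/7 | 1/3 | 1/2 |
| 2 | 3 | 1/7 | 2/7 | 3/7 | 1/2 | 5/8 |
| 3 | 4 | 1/7 | 2/7 | 4/7 | 2/3 | 4/5 |
| 4 | 5 | 1/7 | 2/7 | 5/7 | 5/6 | 9/10 |

## 8 Conclusion

The first linear dependence among likelihood derivatives limits every method of learning a decision that it affects. With an unknown covariate density, its order determines the regret exponent. Knowing the density allows a further correction from close pairs, and the size of that gain depends on whether the order is even or odd.

**Future Directions.** Our results identify exponents and leave subpolynomial factors open. With known $g$, our bounds do not match in two ranges:

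- $j\ge4$ and $1<\beta<d/(2j)$;
- even $j$ and $\beta<d/(6j)$, outside Theorem 6.3.

The algorithm also requires knowledge of $\beta$. Adaptation, and extensions to nonparametric classes of rules, remain open.

## A Analysis of the Procedure

### A.1 Proof of Lemma 4.1 (Estimable Monomials)

Regularity makes $t\mapsto p_t$ smooth in $L^1$. At any $t_0$, linear independence gives bounded functions $T_\gamma$ for which the matrix $(\int T_\gamma\partial^\alpha p_t)_{|\alpha|,|\gamma|<j}$ is invertible near $t_0$. Inverting it produces functions satisfying

$$\int e_\alpha(\cdot;t)\,\partial^\gamma p_t=\alpha!\,\mathbf 1\{\alpha=\gamma\},\qquad|\alpha|,|\gamma|<j.$$

A partition of unity in $t$ preserves these identities. Taylor's theorem gives (i).

Finitely many of the $T_\gamma$ make $\theta\mapsto\mathbb E_\theta T$ an immersion on $\Theta_1$, so this map separates all sufficiently close pairs. By identifiability and compactness, finitely many further bounded statistics separate the remaining pairs. The map is then an embedding, and its inverse extends smoothly near each point of the image of $\Theta_0$. Glue these extensions and a constant map with a partition of unity. Convexity keeps the values in $\Theta_1$, which proves (ii). □

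### A.2 Proof of Proposition 4.1 (Pair Orthogonality)

Call $(A,B)$ *light* if $2|A|+|B|\le2j-2$. For a light index, choose a splitting $B=B'+B''$ with $|B'|,|B''|\le j-1-|A|$. The polynomial

$$(v-v')^Av^{B'}v'^{B''}$$

has degree below $j$ in each of $v$ and $v'$. Replace each of its monomials $v^\alpha v'^{\alpha'}$ by $e_\alpha(y;t)e_{\alpha'}(y';t')$, and call the result $e_{A,B}$.

By Lemma 4.1, the Taylor series of $\mathbb Ee_{A,B}$ consists of $\Delta^A\bar v^B$, terms of the same total degree with more factors of $\Delta$, and terms of higher total degree. Order the light indices first by total degree and then by $|A|$. The matrix of light Taylor coefficients is triangular with unit diagonal, so its inverse is smooth in $(t,t')$.

Some linear combination of the $e_{A,B}$, with smooth coefficients, therefore matches all light coefficients of $\{\varphi(x,t+v)+\varphi(x',t'+v')\}/2$. This gives (i).

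Now average this combination with the one obtained by exchanging the two triples. The exchange fixes $\bar v$ and reverses $\Delta$, so (i) is preserved. Each coefficient with odd $|A|$ becomes antisymmetric in $(x,t)$ and $(x',t')$. It vanishes when they agree, and smoothness gives (ii). □

### A.3 Proof of Proposition 5.1 (Error of the Debiased Risk)

**Step 1: The anchors.** Extend the first half to an infinite i.i.d. sequence, and take the first $(N+1)n_0$ observations in each cell. This changes the estimator only on an event of probability $O(ne^{-cn^\eta})$. The estimator is polynomially bounded, so the change is negligible. All groups are now independent, and groups in the same cell are identically distributed.

The function $\mu(x)=\mathbb E_{\theta(x)}T$ has bounded Hölder norm. Let $\tau^*$ be the coefficients of its Taylor polynomial in a coarse cell. The population Gram matrix is uniformly positive definite. By Hoeffding's inequality, the empirical one passes the eigenvalue test except with probability $O(e^{-cn_0})$.

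When it passes, $\tau_0-\tau^*$ equals $O(H^\beta)$ plus an average of $n_0$ bounded terms that are independent and centered given the covariates. Hence, with $\bar\tau=\mathbb E\tau_0$ and $N$ sufficiently large,

$$\bar\tau-\tau^*=O(H^\beta),\qquad \mathbb E|\tau_0-\bar\tau|^{N+1}\lesssim(n_0^{-1/2}+H^\beta)^{N+1}\lesssim n^{-1}.$$

The deterministic anchor $\bar t=t_{\bar\tau}$ thus satisfies $|\bar t-\theta|\lesssim H^\beta$. Its derivatives within each cell are bounded, because the fitted polynomials have degree below $\beta$. For $\beta\le1$ it is constant on each cell.

**Step 2: The noise.** Condition on the first half. With (1), the estimator is an average of bounded variables. With (2), it is a U-statistic whose kernel is bounded by $C|K_h|$. Since

$$\sup_x\int|K_h(x,x')|g(x')\,dx'\lesssim1,\qquad \iint K_h^2\,gg\lesssim h^{-d},$$

the conditional variance is $O(n^{-1})$ in the first case and $O(n^{-1}+n^{-2}h^{-d})$ in the second.

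The conditional mean is (3) with $U_c$ replaced by $u_c=\mathbb EU_c$. Every derivative of $u_c$ is $O(H^d)$. The cells therefore contribute independent terms of size $O(H^d)$, with total variance $O(H^d)$.

Given $\tau_0$, the expected contribution of a cell is the degree-$N$ Taylor polynomial of $u_c$ at $\tau_0$, evaluated at $\bar\tau$. By Step 1,

$$\mathbb E\hat\Psi=\sum_cu_c(\bar\tau)+O(n^{-1}).$$

With (1), the sum is $\Psi+O(H^{j\beta})$, which proves the first claim. With (2), the kernel $K_h$ reproduces constants, so it remains to bound

$$\iint K_h(x,x')\,E(x,x')\,g(x)g(x')\,dx\,dx'.\tag{4}$$

Here $E(x,x')$ is the error in Proposition 4.1, evaluated at the true parameters and the anchors $\bar t$.

**Step 3: The bias when $\beta\le1$.** Within a fine cell, $|\Delta|\lesssim h^\beta$ and $|\bar v|\lesssim H^\beta$. Expand $E$ through total degree $2j-2$, with remainder $O(H^{(2j-1)\beta})$.

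A term with $|A|\ge j$ is $O(h^{j\beta})$. A nonzero term with $|A|=a<j$ is

$$O\big(h^{a\beta}H^{(2j-1-2a)\beta}\big).$$

This bound increases with $a$, because $h\ge H^2$, and at $a=0$ it covers the remainder. For odd $j$, taking $a=j-1$ gives $|E|\lesssim\mathsf B$.

For even $j$, the terms with $a=j-1$ carry an extra factor $h\le h^\beta$, by Proposition 4.1(ii). They are therefore $O(h^{j\beta})$. The terms with smaller $a$ are covered by $a=j-2$. Again $|E|\lesssim\mathsf B$, and (4) is $O(\mathsf B)$.

**Step 4: The bias when $j\le3$.** On a fine cell write $\theta=P+\delta$, where $P$ is its Taylor polynomial and $|\delta|\lesssim h^\beta$. By Proposition 4.1(i), the error vanishes to order $j$ at the anchors. Its second parameter derivatives are therefore $O(H^{(j-2)\beta})$ at the relevant points. Consequently,

$$E(x,x')=A_0(x,x')+A_1(x,x')\delta(x)+A_2(x,x')\delta(x')+O(h^{2\beta}H^{(j-2)\beta}),\tag{5}$$

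where the $A_i$ have bounded derivatives of every order.

The kernel reproduces each $A_i$, in either argument, with error $O(h^{3\beta})$. Integrate the first two terms over $x'$ and the third over $x$, and then apply (5) on the diagonal. This shows that (4) equals

$$\int E(x,x)g(x)\,dx+O(h^{2\beta}H^{(j-2)\beta}).$$

On the diagonal $\Delta=0$, so $E(x,x)=O(H^{(2j-1)\beta})$. For $j=2$ the total is $O(\mathsf B)$. For $j=3$ the same holds, because $H^{5\beta}\le h^{2\beta}H^\beta$. □

### A.4 Upper Bounds in Theorems 6.1–6.3

Let $Z=\sup_{\mathcal W}|\nabla(\hat{\mathcal R}-\mathcal R)|$. Optimality of $\hat w$ gives

$$c_0|\hat w-w^*|^2\le\mathcal E(\hat w)\le Z|\hat w-w^*|,$$

and hence $\mathcal E(\hat w)\le Z^2/c_0$.

The estimator is a finite linear combination of derivatives of $\varphi$, so it commutes with differentiation in $w$. By Sobolev embedding, $\mathbb EZ^2$ is bounded by a finite sum of integrated mean squared errors for the functions $\varphi=\partial_w^\gamma r$. Proposition 5.1 bounds these uniformly in $w$.

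Using (1) and letting $\eta$ be arbitrarily small proves the upper bounds in Theorem 6.1.

With (2), take $h^{-d}\asymp n^{2-2a}$, where $\eta<a<1/2$. The variance terms are $O(n^{-2a})$ for small $\eta$. For odd $j$, we have $\mathsf B\le n^{-a+O(\eta)}$ whenever

$$ad\le(j-1)\beta(2-2a)+\beta,$$

that is, whenever $a\le\rho$. For even $j$, the two terms of $\mathsf B$ require $a\le\rho$ and $a\le\rho'$, respectively. Finally, $\rho\le\rho'$ exactly when $\beta\ge d/(6j)$. This proves the remaining upper bounds. □

## B Lower Bounds

Applying $\mathcal L$ to the parameter of any one observation annihilates the likelihood but changes the objective. We imitate this operation with Hölder functions. The difficulty is that such functions perturb neighboring observations together.

### B.1 A Kernel That Vanishes on Typical Samples

For a kernel $\kappa$ on $(\mathbb R^d)^k$, let $\|\kappa\|_\otimes$ be the infimum of the total variation of $\mathsf M$ over representations

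$$\kappa=\int\xi_1\otimes\cdots\otimes\xi_k\,d\mathsf M,\qquad \|\xi_i\|_\beta\le1.$$

Symmetrization does not increase this norm. For a fixed $F\in C_c^\infty$ and scales $s_i\le1$,

$$\left\|F\left(\frac{x_2-x_1}{s_2},\dots,\frac{x_k-x_1}{s_k}\right)\right\|_\otimes\lesssim(\min_is_i)^{-\beta}\prod_{i\ge2}s_i^{-\beta}.\tag{6}$$

Indeed, Fourier inversion writes this kernel as a mixture of products of plane waves, with frequency $u_i/s_i$ in $x_i$ and frequency $-\sum_i u_i/s_i$ in $x_1$. A wave of frequency $u$ has Hölder norm $O((1+|u|)^\beta)$, and $\hat F$ decreases rapidly. Expanding in sines and cosines makes the representation real.

Call a finite set **$\Lambda$-sparse** if its distinct points always satisfy

$$|x-x'|>1/\Lambda,\qquad |x-x'|\,|x-x''|>8/\Lambda.$$

For $m$ independent uniform points in the unit cube,

$$\Pr(\text{not }\Lambda\text{-sparse})\lesssim m^3\Lambda^{-d}\log\Lambda.\tag{7}$$

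This follows from a union bound: given $x$, the variables $|x-x'|^d$ and $|x-x''|^d$ are independent and have bounded densities.

Put $Q_k(a,b)=(a+b)^k-a^k-b^k$.

**Lemma B.1 (Multiscale Cancellation).** *Let $Q$ be a symmetric homogeneous polynomial of degree $k\ge2$ that is divisible by $ab(a+b)^e$. For every $\Lambda\in\{4,4^2,\dots\}$ there is a symmetric kernel with*

$$\kappa(x,\dots,x)=1,\qquad|\kappa|\lesssim1,\qquad\|\kappa\|_\otimes\lesssim\Lambda^{\beta\max(k-e,\,k/2)}\log\Lambda.$$

*On tuples drawn from a $\Lambda$-sparse set, it vanishes whenever:*

*(i) the tuple has at least three distinct entries; or*

*(ii) it has two distinct entries, with multiplicities $l$ and $k-l$, and $a^lb^{k-l}$ does not occur in $Q_k-Q$.*

*Proof.* For a translation-invariant kernel and $u\neq0$, define its *pair polynomial* by

$$\sum\kappa(x_1,\dots,x_k)\,a^{\#\{i:x_i=0\}}b^{\#\{i:x_i=u\}},$$

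where the sum runs over the nonconstant tuples in $\{0,u\}^k$. The coefficient of $a^lb^{k-l}$ is $\binom kl$ times the corresponding value of the symmetrized kernel.

Fix an even smooth function $\chi$ that equals one on $|u|\le1$ and zero on $|u|\ge2$.

**Step 1: Building blocks.** Let $f$ be even, smooth and supported in $1/2\le|u|\le2$. Take scales $s\le S\le1$, and integers $l,l'\ge1$ and $e'\ge0$ with $l+l'+e'=k$. Partition $\{3,\dots,k\}$ into sets $I,I',I''$ of sizes $l-1,l'-1,e'$. With

$$\lambda_i=\frac{\langle x_i-x_1,x_2-x_1\rangle}{|x_2-x_1|^2},$$

define the block

$$f\Big(\frac{x_2-x_1}s\Big)\prod_{i\in I}(1-\lambda_i)\prod_{i\in I'}\lambda_i\prod_{i\in I\cup I'}\chi\Big(\frac{x_i-x_1}{2s}\Big)\prod_{i\in I''}\chi\Big(\frac{x_i-x_1}{2S}\Big).$$

The block is bounded and vanishes when $x_1=x_2$. By (6), its norm is $O(s^{-(k-e')\beta}S^{-e'\beta})$.

On a two-point tuple where the first factor is nonzero, all cutoffs equal one. The factors indexed by $I$ force $x_i=x_1$, those indexed by $I'$ force $x_i=x_2$, and the entries in $I''$ are free. The pair polynomial is therefore

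$$f(u/s)\,(a^lb^{l'}+a^{l'}b^l)\,(a+b)^{e'}.\tag{8}$$

If $sS=1/\Lambda$, the block satisfies (i), because $|x_2-x_1|\,|x_i-x_1|\le8sS$ on its support.

**Step 2: The diagonal.** Put $s_0=\Lambda^{-1/2}$ and start from the kernel $\prod_{i\ge2}\chi((x_i-x_1)/s_0)$. It equals one on the diagonal, satisfies (i), and has norm $O(\Lambda^{k\beta/2})$. With $\chi_0=\chi(u/s_0)$, its pair polynomial is

$$a(a+\chi_0b)^{k-1}+b(b+\chi_0a)^{k-1}-a^k-b^k.$$

This agrees with $\chi_0Q_k$ whenever $\chi_0\in\{0,1\}$. The difference is thus a finite sum of expressions (8) with $s=S=s_0$ and $e'=0$. Subtract the corresponding blocks. The pair polynomial is now exactly $\chi_0Q_k$, and the other properties are unchanged.

**Step 3: Cancellation across scales.** Take $f(u)=\chi(u)-\chi(2u)$. For each $s=s_0,s_0/2,\dots,1/\Lambda$, set $S=1/(\Lambda s)$. By symmetry and divisibility of $Q$, a fixed linear combination of blocks with $e'=e$ has pair polynomial $f(u/s)Q$. Subtract these combinations at all scales.

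For $|u|>1/\Lambda$, the sum $\sum_sf(u/s)$ telescopes to $\chi_0$. The remaining pair polynomial is $\chi_0(Q_k-Q)$, so symmetrizing gives (ii).

At any tuple only boundedly many scales contribute, which gives $|\kappa|\lesssim1$. The norm at scale $s$ is

$$O\big(s^{-(k-e)\beta}(\Lambda s)^{e\beta}\big).$$

This bound is monotone in $s$, with endpoint values $\Lambda^{(k-e)\beta}$ and $\Lambda^{k\beta/2}$. Summing over $O(\log\Lambda)$ scales completes the proof. □

The polynomial $Q_k$ is always divisible by $ab$. **It is divisible by $a+b$ exactly when $k$ is odd.** Taking $Q=Q_k$ therefore gives kernels $\kappa_k$ that vanish on every nonconstant tuple from a sparse set and satisfy

$$\|\kappa_k\|_\otimes\lesssim\Lambda^{2\lfloor k/2\rfloor\beta}\log\Lambda.\tag{9}$$

We also set $\kappa_1=1$.

### B.2 From Kernels to Perturbations

In the rest of this appendix, $H$ denotes the side of a new partition. For $x$ in a cell, let $\tilde x$ be its position after rescaling the cell to the unit cube. Fix a nonzero smooth function $\omega\ge0$ supported inside the left half of that cube.

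Let $\mathcal L=\sum c_\alpha\partial^\alpha$ have order $k$. For each order $i$ occurring in $\mathcal L$, suppose we have a bounded kernel $\kappa_i$ with diagonal one and $\|\kappa_i\|_\otimes\le\Gamma$. Define

$$\tilde\kappa_i(x_1,\dots,x_i)=\omega(\tilde x_1)^{k-i+1}\omega(\tilde x_2)\cdots\omega(\tilde x_i)\,\kappa_i(\tilde x_1,\dots,\tilde x_i).$$

Every $\tilde\kappa_i$ has diagonal $\omega(\tilde x)^k$. Write $\partial^\alpha=\partial_{l_1}\cdots\partial_{l_{|\alpha|}}$, and let $\partial_{i,l}$ differentiate coordinate $l$ of argument $i$.

**Lemma B.2 (Finite Differences).** *Fix an integer $N\ge k$ and a small $\delta_0>0$. Suppose $H\to0$ and $\varepsilon\Gamma H^{-k\beta}\to0$. There is a signed measure $\nu$, of mass zero and total variation $o(1)$, on functions $\zeta$ supported in the cell with $\|\zeta\|_\beta\le\delta_0$, that has the following property. For every smooth Hilbert-valued $F$ and all points $x_1,\dots,x_m$ in the cell,*

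$$\begin{aligned}
&\int F(\theta_0+\zeta(x_1),\dots,\theta_0+\zeta(x_m))\,d\nu\\
&\quad=\varepsilon\sum_\alpha c_\alpha\sum_{i_1,\dots,i_{|\alpha|}}\tilde\kappa_{|\alpha|}(x_{i_1},\dots,x_{i_{|\alpha|}})\,\partial_{i_1,l_1}\cdots\partial_{i_{|\alpha|},l_{|\alpha|}}F
+O\big((mH^\beta)^{N+1}\|F\|_{C^{N+1}}\big).
\end{aligned}\tag{10}$$

*The derivatives are evaluated at $(\theta_0,\dots,\theta_0)$, and the norm is taken with each argument in a fixed neighborhood of $\theta_0$.*

*Proof.* Multiplication by a fixed smooth function is bounded in Hölder norm, and rescaling costs at most $H^{-\beta}$ per factor. Hence

$$\varepsilon\tilde\kappa_i=\int\xi_1\otimes\cdots\otimes\xi_i\,d\mathsf M_i,$$

where the factors are supported in the cell and have norm at most $\delta_0/k$, and $\mathsf M_i$ has variation $O(\varepsilon\Gamma H^{-k\beta})$. The support condition implies $\|\xi_s\|_\infty\lesssim H^\beta$.

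By Vandermonde inversion, choose a finitely supported signed measure $\sigma$ on $[-1,1]$ with $\int t^a\,d\sigma=\mathbf 1\{a=1\}$ for $0\le a\le N$. For each $\alpha$, push $c_\alpha\mathsf M_{|\alpha|}\otimes\sigma^{\otimes|\alpha|}$ forward by

$$\zeta=\sum_st_s\xi_s\mathbf e_{l_s},$$

where the $\mathbf e_l$ are coordinate vectors. Let $\nu$ be the sum over $\alpha$.

On polynomials of degree at most $N$, integration against $\sigma^{\otimes|\alpha|}$ extracts the coefficient of $t_1\cdots t_{|\alpha|}$. Taylor expansion in $t$ gives (10). □

### B.3 Reduction to Testing

By Assumption 6.3, we may relabel coordinates and change the sign of $\mathcal L$ so that

$$\mathcal L\partial_{w_1}r(w,x,\theta_0)\ge c>0\quad\text{on }U\times V.$$

Here $U$ is a closed ball about $w_0$ in the interior of $\mathcal W$, and $V$ is a small cube. Call the cells contained in $V$ *active*.

Define priors $\pi_\pm$ by perturbing the active cells independently. Each receives the positive or negative part of $\nu$, respectively, with the remaining probability placed on no perturbation. That remaining probability is the same under both priors and eventually exceeds $1/2$. The perturbations have disjoint supports, so their sum has Hölder norm $O(\delta_0)$. For small $\delta_0$, both priors are supported on instances.

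**Lemma B.3 (Testing Bound).** *Suppose $H^d\lesssim1/n$ and $\varepsilon\ge n^{-1/2+c'}$ for some $c'>0$, and take $N$ sufficiently large. If the total variation distance between the two mixture laws of the sample tends to zero, the minimax regret is at least a constant times $\varepsilon^2$.*

*Proof.* Let $A_\pm(w)$ be the prior means of $\partial_{w_1}\mathcal R(w)$. Apply (10) with $m=1$ and integrate over $x$. This gives $A_+-A_-\ge c_1\varepsilon$ on $U$, for some $c_1>0$.

The cells make independent contributions of size $O(H^d)$ to this derivative, which is also Lipschitz in $w$. Hoeffding's inequality and a polynomial-size net show that, with prior probability tending to one,

$$\sup_U|\partial_{w_1}\mathcal R-A_\pm|\le c_1\varepsilon/4.$$

Moreover, $\mathcal R$ converges uniformly to the unperturbed risk, so regret outside $U$ is bounded away from zero. Inside $U$, a short gradient step gives $\mathcal E(w)\gtrsim|\nabla\mathcal R(w)|^2$.

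Given $\hat w$, choose $+$ if $\hat w\in U$ and $|A_+(\hat w)|<c_1\varepsilon/2$, and choose $-$ otherwise. On the concentration event, a wrong choice implies either $\hat w\notin U$ or $|\partial_{w_1}\mathcal R(\hat w)|\ge c_1\varepsilon/4$. In both cases $\mathcal E(\hat w)\gtrsim\varepsilon^2$. The two error probabilities sum to at least $1-o(1)$. □

### B.4 Proof of Theorem 6.2(i)

Keep $g\equiv1$, and take

$$H^d\asymp n^{-1},\qquad\Lambda^d\asymp n^{1-2\rho},\qquad\varepsilon=n^{-\rho}(\log n)^{-2}.$$

Use the kernels (9) of orders $1,\dots,j$, so that $\Gamma\lesssim\Lambda^{j_*\beta}\log\Lambda$. The definition of $\rho$ gives $H^{j\beta}\Lambda^{-j_*\beta}\asymp n^{-\rho}$. Hence $\varepsilon\Gamma H^{-j\beta}\to0$, as Lemma B.2 requires.

Condition on the covariates. For an active cell containing $m$ observations, put

$$F(\theta_1,\dots,\theta_m)=\prod_{i=1}^m\frac{p_{\theta_i}(y_i)}{p_{\theta_0}(y_i)}\in L^2(P_{\theta_0}^{\otimes m}).$$

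Regularity gives $\|F\|_{C^{N+1}}\le C^m$. Both mixture densities are at least $1/2$ relative to $P_{\theta_0}^{\otimes m}$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, and hence at most $2\|\int F\,d\nu\|^2$.

If the rescaled covariates are $\Lambda$-sparse, only constant tuples survive in (10). The main term is then

$$\varepsilon\sum_i\omega(\tilde x_i)^j\,\mathcal L_iF=0,$$

where $\mathcal L_i$ acts on argument $i$. Otherwise the main term has norm at most $C^m\varepsilon$, after enlarging $C$.

The count $m$ is binomial with bounded mean, so all its exponential moments are bounded. Cells are independent given the covariates. By (7), the total divergence is at most a constant times

$$n\varepsilon^2\Lambda^{-d}\log\Lambda+nH^{2\beta(N+1)}.$$

This tends to zero for large fixed $N$. Pinsker's inequality and Lemma B.3 complete the proof. □

### B.5 Lower Bound in Theorem 6.3

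Put $k=j+1$, which is odd. A symmetric homogeneous polynomial of odd degree is a polynomial in $ab$ and $a+b$ that contains only odd powers of $a+b$. The polynomial $ab(a^{k-2}+b^{k-2})$ has a simple zero at $a=-b$. We can therefore choose $\lambda$ so that

$$Q=Q_k-\lambda\,ab(a^{k-2}+b^{k-2})$$

is divisible by $ab(a+b)^3$.

Apply Lemma B.1 with $e=3$. Since $k\ge7$, the kernel has norm $O(\Lambda^{(j-2)\beta}\log\Lambda)$. On a sparse set it is nonzero only on tuples in which some point occurs at least $j$ times. With $\mathcal L=\partial_\theta^{j+1}$, all such terms of (10) vanish for the likelihood, because $p_\theta$ has degree $j-1$.

Now repeat Section B.4 with $\rho'$ in place of $\rho$. The required identity

$$H^{(j+1)\beta}\Lambda^{-(j-2)\beta}\asymp n^{-\rho'}$$

follows from the definition of $\rho'$. □

### B.6 Lower Bound in Theorem 6.1

Fix $\eta>0$ with $(1+\eta)j\beta/d<1/2$. Take

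$$H^d\asymp n^{-1-\eta},\qquad\varepsilon=H^{j\beta}/\log n,$$

and apply Lemma B.2 with every $\kappa_i\equiv1$.

We now also perturb the covariate density. In each active cell, give it the value $1+\gamma$ on the left half and $1-\gamma$ on the right half. Choose a finitely supported signed measure $\sigma'$ on $[-1/2,1/2]$ such that

$$\int f\,d\sigma'=f'(-1)$$

for all polynomials $f$ of degree at most $N$. Construct the priors as in Section B.3, using $\nu\otimes\sigma'$ on $(\zeta,\gamma)$ in place of $\nu$.

The proof of Lemma B.3 applies to these priors. The difference of prior means is unchanged, because $\zeta$ is supported on the left half, $\nu$ has mass zero, and $\int(1+\gamma)\,d\sigma'=1$. The risk still converges uniformly to the unperturbed risk, because $r$ is smooth in $x$ and each cell keeps mass $H^d$.

The cell counts have the same law under both priors, and the cells are independent given those counts. The probability that some count exceeds $N$ is $O(n^{1-\eta N})$.

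Consider a cell with $m\le N$ observations, of which $m_1$ lie on the left. Its likelihood ratio is

$$(1+\gamma)^{m_1}(1-\gamma)^{m-m_1}F.$$

If $m_1\ge2$, integration against $\sigma'$ gives zero. If $m_1\le1$, the main term of (10) vanishes, so integration against $\nu$ gives $O(H^{\beta(N+1)})$ in $L^2$.

The total variation distance between the sample laws is therefore

$$O\big(n^{1-\eta N}+H^{\beta(N+1)-d}\big)=o(1)$$

for large fixed $N$. Lemma B.3 gives

$$M_n^{\rm unk}\gtrsim n^{-2(1+\eta)j\beta/d}(\log n)^{-2}.$$

Since $\eta$ can be arbitrarily small, the theorem follows. □
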